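# Automata Teams Without Spurious Modes: A Characterization by Membership Queries

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the automata game of Sastry, Rajaraman, and Ranjan for conjunctive concepts, every mode of the reward matrix is the correct concept or the null concept. The classes for which some game has this property are determined. The domain $X$ is finite, the target lies in the class, and the property must hold for every distribution of full support. The team must express every concept of the class, but its map from actions to hypotheses is arbitrary and need not be efficiently computable. It is proved that a team of size polynomial in $\log|X|$ exists if and only if one positive example and polynomially many membership queries identify the target. It is also shown that removing the null modes is expensive. For conjunctions of $N$ binary attributes without noise, the smallest team whose modes always have error at most $1/2-\delta$, where $\delta\le1/4$, has size $2^{\Theta(\delta N)}$, up to factors polynomial in $N/\delta$.

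## I. INTRODUCTION

This paper is about the local optima of games used for concept learning. In such a game, each member of a team of automata picks an action, and the actions together specify a classifier. The team is rewarded when the classifier agrees with a teacher on a random example. A *mode* is a choice of actions that no single automaton can improve. Since reinforcement schemes search locally, one wants a game whose modes are correct.

Sastry, Rajaraman, and Ranjan [1] gave such a game for conjunctive concepts, with one two-action automaton for each attribute value. Their Theorem 3 says that every mode is the target or the easily recognized null concept. Its proof works for every distribution that gives each object positive probability. They proposed disjunctive normal form (DNF) concepts and linear attributes as the next cases to study.

We ask how far that theorem can be extended if the encoding may be redesigned freely. The answer is given by a quantity from exact learning. Up to factors polynomial in the description lengths of objects and concepts, the required size of the team equals the number of membership queries needed to identify the target from one positive example. If null modes are also forbidden, the same holds without the positive example. Thus monotone read-once formulas and decision trees of logarithmic depth have polynomial teams with no spurious modes. Two-term DNF concepts need a team essentially as large as the domain.

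The main work is the construction of the team. A query algorithm begins in a known state and records every answer. A team must have a strictly improving move from *every* incorrect state, and each such move must change the classifier. We also show that, for conjunctions, the null modes cannot be traded for modes of moderate error unless the team is exponentially large.

All the results concern the reward matrix. We claim no rate of convergence for any reinforcement scheme and no bound on the cost of evaluating the classifier.

## II. CONCEPT LEARNING BY A TEAM

Let $X$ be a finite domain and $\mathcal C$ a class of subsets of $X$, with $|X|,|\mathcal C|\ge2$. Put
$$L=\lceil\log_2|X|\rceil,\qquad \lambda=\lceil\log_2|\mathcal C|\rceil .$$
Sets are identified with their indicator functions. We write $h\triangle f$ for symmetric difference and $h\oplus x$ for $h\triangle\{x\}$. The null concept is $\emptyset$.

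*Definition 1:* A *team for $\mathcal C$* consists of finite action sets $A_1,\dots,A_r$ and a map $\varphi$ that assigns a hypothesis $\varphi(a)\subseteq X$ to each profile $a\in\prod_i A_i$. Every member of $\mathcal C$ must be the hypothesis of some profile. Two profiles are *neighbors* if they differ in one action. The *size* of the team is $m=\sum_i(|A_i|-1)$, the number of neighbors of a profile.

For two-action automata, the size is the number of automata.

*Definition 2:* An *environment* consists of a target $f\in\mathcal C$, a distribution $P$ with $P(x)>0$ for all $x$, and probabilities $\sigma(x)<1/2$ that the teacher mislabels $x$. The *error* of $h$ is $P(h\triangle f)$. The reward of a profile is its probability of agreeing with the teacher:
$$d(a)=\sum_{x}P(x)(1-\sigma(x))-\sum_{x\in\varphi(a)\triangle f}P(x)(1-2\sigma(x)).\tag{1}$$
As in [1], $a$ is a *mode* if no neighbor has strictly greater reward.

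Say that $h'$ *corrects $h$ toward $f$* if $h'\triangle f\subsetneq h\triangle f$.

*Lemma 1:* If the hypothesis of some neighbor of $a$ corrects $\varphi(a)$ toward $f$, then $a$ is not a mode in any environment with target $f$. Otherwise, $a$ is a mode in some noiseless environment with target $f$.

*Proof:* The first statement follows from (1). For the second, give weight $1$ to each point of $\varphi(a)\triangle f$ and weight $|X|+1$ to every other point, and normalize. A neighbor with a different hypothesis errs on a heavy point, so its reward is strictly smaller. ∎

### A. Problem Definition

*Definition 3:* Let $Z$ be a family of subsets of $X$. A team is *$Z$-sound* if, in every environment, the hypothesis of every mode is the target or a member of $Z$. Let $t_Z$ be the least size of a $Z$-sound team for $\mathcal C$. We say *null-sound* when $Z=\{\emptyset\}$, and *sound* when $Z$ has no members.

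The team of [1] is null-sound. We shall estimate $t_Z$ by the following quantity.

*Definition 4:* A *certificate* for $g\subseteq X$ is a set $S\subseteq X$ such that no member of $\mathcal C$ other than $g$ agrees with $g$ on $S$. Here $g$ need not belong to $\mathcal C$. Let $c_Z$ be the least $c\ge 0$ such that every $g\notin Z$ has a certificate of size at most $c$.

When $Z$ has no members, $c_Z$ is the strong extended teaching dimension [3]–[5].

## III. TEAMS WITHOUT SPURIOUS MODES

We first show that any directed graph of small out-degree can be followed by changing one action at a time. Next, we build a suitable graph on hypotheses with short descriptions. Finally, we show that the resulting team is nearly as small as possible.

### A. Following a Graph by Single Changes of Action

*Lemma 2:* Let $F_1,\dots,F_D$ be maps from $\{0,1\}^n$ to itself, one of which is the identity. There are $m\le16n^2D$ and a surjection $\psi:\{0,1\}^m\to\{0,1\}^n$ with the following property. For every $a$ and every $i$, some neighbor $a'$ of $a$ satisfies $\psi(a')=F_i(\psi(a))$.

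*Proof:* We begin with two banks, numbered $0$ and $1$, of $n$ cells each. A cell holds a bit, an index in $\{1,\dots,D\}$, and a counter modulo $2n$. The *value* of a bank with bit string $z$ and indices $i_1,\dots,i_n$ is $F_{i_n}\circ\cdots\circ F_{i_1}(z)$.

For arbitrary contents, write the sum of all counters modulo $2n$ as $bn+\tau$, where $b\in\{0,1\}$ and $0\le\tau<n$. Let $v$ be the value of bank $b$, and call the other bank the spare. Let $j$ be the largest integer in $\{0,\dots,\tau\}$ such that the first $j$ bits of the spare agree with those of $v$. Using the first $j$ indices of the spare, define
$$\psi=F_{i_j}\circ\cdots\circ F_{i_1}(v).$$
Taking all indices to name the identity shows that $\psi$ is onto.

To apply $F_i$, rewrite cell $j+1$ of the spare. Give it the bit $v_{j+1}$, the index $i$, and the counter that makes the sum equal to $bn+j+1$ modulo $2n$.

- If $j+1<n$, then $b$ and $v$ are unchanged and $j$ increases by exactly one. Hence $\psi$ becomes $F_i(\psi)$.
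- If $j+1=n$, the banks exchange roles and $\tau$ becomes $0$. The former spare has bit string $v$, so its value, which is the new $\psi$, is again $F_i(\psi)$.

It remains to implement the cells. A cell has $4nD$ possible contents. Choose $s$ with $4nD\le2^s<8nD$ and a surjection from $\mathbb F_2^s$ onto these contents. Use one YES/NO automaton for each vector of $\mathbb F_2^s$. The content of the cell is the image of the sum of the vectors whose automata say YES. One change of action can produce any sum, and hence any content. There are $2n\cdot2^s\le16n^2D$ automata in all. ∎

### B. A Team for Concept Learning

The next theorem says that a small team can enforce any local optimality condition, even one defined on all $2^{|X|}$ hypotheses.

*Theorem 1:* Let each $g\subseteq X$ be assigned a list of at most $c\le|X|$ subsets of $X$, called its *rivals*. There is a team for $\mathcal C$ with
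$$O\big((c+\lambda)\lambda^2L^4\big)$$
two-action automata such that, for every profile $a$ and every $f\in\mathcal C$, at least one of the following holds.

1. The hypothesis of some neighbor of $a$ corrects $\varphi(a)$ toward $f$.
2. Every rival of $\varphi(a)$ is the hypothesis of a neighbor of $a$.

In particular, in no environment does a rival earn more than the hypothesis of a mode.

Changing a single wrong label is always an improvement. However, repeated changes at arbitrary points produce hypotheses that a small team cannot encode. We avoid this by prescribing the order of the changes.

Identify $X$ with an interval of integers, and let $\mathcal M$ be a family of subsets of $X$. An *end segment* of an interval is a nonempty initial or final segment.

*Definition 5:* A *patchwork* over $\mathcal M$ is a list $(I_1,g_1,\dots,I_r,g_r)$ in which $I_1=X$, every $g_j$ lies in $\mathcal M$, and, for $j<r$, $I_{j+1}$ is an end segment of $I_j$ with $|I_{j+1}|\le|I_j|/2$. Put $I_{r+1}=\emptyset$. The hypothesis of the patchwork equals $g_j$ on $I_j\setminus I_{j+1}$.

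Note that $r\le L+1$. The *scan order* of a patchwork first lists $I_r$ from left to right. Then, for $j=r-1,\dots,1$, it lists $I_j\setminus I_{j+1}$, starting from the end adjacent to $I_{j+1}$.

*Lemma 3:* Let a patchwork have hypothesis $h$, and let $g\in\mathcal M$ differ from $h$. If $x$ is their first disagreement in scan order, then $h\oplus x$ is the hypothesis of a patchwork.

*Proof:* Suppose $x\in I_j\setminus I_{j+1}$, and let $J$ consist of the points scanned up to and including $x$. Then $J$ is an end segment of $I_j$. The set $h\oplus x$ equals $g$ on $J$, equals $g_j$ on $I_j\setminus J$, and equals $h$ outside $I_j$.

Keep $I_1,\dots,I_j$ and $g_1,\dots,g_{j-1}$. If $J=I_j$, end the list with $g$. Otherwise, both $J$ and $I_j\setminus J$ are end segments of $I_j$. Take a smaller one as the new $I_{j+1}$, assign $g$ and $g_j$ to the two parts accordingly, and end the list there. ∎

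*Proof of Theorem 1:* For nonempty $V\subseteq\mathcal C$, let $\operatorname{maj}V$ be the set of points that lie in more than half of the members of $V$. Call $\operatorname{maj}V$ a *center* if $V$ is the set of all concepts consistent with some list of at most $\lambda$ labeled points. There are at most $(2|X|+1)^\lambda$ centers.

Let $\mathcal M$ consist of the concepts, the centers, and the rivals of the centers. Then $\log|\mathcal M|=O(\lambda L)$, so a patchwork over $\mathcal M$ is described by $n=O(\lambda L^2)$ bits.

Consider a patchwork with hypothesis $h$. Define its *successors* by setting $V_0=\mathcal C$ and proceeding as follows for $i=0,1,\dots$.

- If $V_i$ is empty, stop.
- If $h=\operatorname{maj}V_i$, make the one-piece patchwork of each rival of $h$ a successor, and stop.
- Otherwise, let $x_i$ be the first point in scan order at which $h$ differs from $\operatorname{maj}V_i$. Make a patchwork for $h\oplus x_i$ a successor, and set
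$$V_{i+1}=\{f\in V_i: f(x_i)=h(x_i)\}.$$

In the last case, $|V_{i+1}|\le|V_i|/2$. Thus a nonempty $V_i$ has $i\le\lambda$, and $\operatorname{maj}V_i$ is a center. The required patchworks therefore exist, by Lemma 3 and the choice of $\mathcal M$. There are at most $\lambda+1+c$ successors.

Suppose that no successor corrects $h$ toward $f\in\mathcal C$. Then $f(x_i)=h(x_i)$ for every $x_i$, so $f$ belongs to every $V_i$. The process must stop in the second case, and all rivals of $h$ are successors.

Finally, fix a surjection from $\{0,1\}^n$ onto the patchworks. Let $F_i$ map a code of a patchwork to a code of its $i$th successor, or to itself if there is no such successor. Add the identity and apply Lemma 2 with $D=\lambda+c+2$. Let $\varphi(a)$ be the hypothesis of the patchwork coded by $\psi(a)$. Every concept occurs, because $\psi$ is onto. Every successor is realized by a neighbor, and the size is at most $16n^2D$. ∎

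### C. Analysis of the Size of the Team

*Theorem 2:* For every $\mathcal C$ and $Z$,
$$\max\{\lambda,\;c_Z-|Z|-1\}\;\le\;t_Z\;\le\;O\big((c_Z+\lambda)\lambda^2L^4\big).$$
The upper bound is attained with two-action automata.

*Proof of the upper bound:* For $g\notin Z$, choose a certificate $S(g)$ of size at most $c_Z$. Take as rivals the sets $g\oplus y$ with $y\in S(g)$. Members of $Z$ get no rivals. Apply Theorem 1.

Let $h=\varphi(a)$ be neither the target $f$ nor a member of $Z$. Then $h$ and $f$ disagree somewhere on $S(h)$, so a rival corrects $h$ toward $f$. Under either alternative of Theorem 1, some neighbor corrects $h$ toward $f$. By Lemma 1, $a$ is not a mode.

*Proof of the lower bound:* Consider a $Z$-sound team of size $m$. It has at most $2^m$ profiles, so $m\ge\lambda$.

Fix $g\notin Z$. Form $S_0$ by choosing one point of $g\triangle z$ for each $z\in Z$. If no concept agrees with $g$ on $S_0$, then $S_0$ is a certificate. Otherwise, some hypothesis of the team agrees with $g$ on $S_0$. Among these, choose $h=\varphi(a)$ with $|h\triangle g|$ least. By the choice of $S_0$, we have $h\notin Z$.

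No neighbor of $a$ corrects $h$ toward $g$, since its hypothesis would agree with $g$ on $S_0$ and be closer to $g$. Hence, for each neighbor with hypothesis $h'\ne h$, we can choose a point $y$ with
$$h(y)=g(y)\ne h'(y).$$
Let $S$ consist of $S_0$, these points, and one point of $h\triangle g$ if $h\ne g$. Then $|S|\le|Z|+m+1$.

Suppose $f\in\mathcal C$ agrees with $g$ on $S$. The chosen points show that no neighbor corrects $h$ toward $f$. By Lemma 1, $a$ is a mode in an environment with target $f$, and $Z$-soundness gives $h=f$. Then $h$ agrees with $g$ on $S$, which forces $h=g$. Thus $f=g$, and $S$ is a certificate. ∎

A *membership query* asks for the true label of a chosen point. Let $q_0$ be the least worst-case number of adaptive membership queries that identify an unknown $f\in\mathcal C$. Let $q_1$ be the maximum, over $x\in X$, of the same quantity for the class $\{f\in\mathcal C:x\in f\}$. Thus $q_1$ counts the queries needed after one arbitrary positive example. No limit is placed on computation.

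*Corollary 1:* The least size $t$ of a null-sound team satisfies
$$q_1\le\lambda(t+2)\le t(t+2),\qquad t=O\big((q_1+\lambda)\lambda^2L^4\big),\qquad\lambda\le q_1+L+1.$$
The same inequalities hold for sound teams, with $q_0$ in place of $q_1$. In each case, a family of classes has teams of size polynomial in $L$ if and only if the corresponding number of queries is polynomial in $L$.

*Proof:* Let $Z=\{\emptyset\}$. We show that $c_Z-2\le q_1\le\lambda c_Z$, by the argument of [3], [4].

Given $g\neq\emptyset$, choose $x\in g$. Run an optimal query algorithm for the positive example $x$, answering according to $g$, for at most $q_1$ steps. At most one concept agrees with $g$ on $x$ and the queried points. If it differs from $g$, one further point excludes it. Hence $c_Z\le q_1+2$.

Conversely, let $V$ be the set of concepts consistent with the positive example and the answers so far. The set $\operatorname{maj}V$ contains the positive example, so it has a certificate of size at most $c_Z$. Querying this certificate either identifies the target or discards at least half of $V$. Hence $q_1\le\lambda c_Z$.

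Now apply Theorem 2, and note that $|\mathcal C|\le1+|X|2^{q_1}$. For sound teams, omit the positive example. ∎

*Remark 1:* The team in Theorem 2 can also be given short improving paths. Attach a $\lambda$-bit shift register to the patchwork, and let each transition shift in a bit of one's choice. Add one transition to the concept named by the register. This does not change the order of the size. From any profile, $\lambda$ correcting moves can write the name of $f$, unless they first reach $f$ or $Z$. One more move then reaches $f$. We do not claim that a reinforcement scheme finds this path.

*Remark 2:* The bound $m\ge c_Z-|Z|-1$ and the lower bounds below use only the number of neighbors of a profile. They hold for any search structure with $m$ neighbors per state, however many states it has. For example, allowing $r$ automata to move together replaces $m$ by at most $(m+1)^r$.

## IV. DISCUSSION

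The closest work on teams is [1] and its sequel by Rajaraman and Sastry [2], which treats nominal and linear attributes and proposes an algorithm for a class of disjunctive concepts. These papers analyze particular encodings. Results on neural networks, such as those of Liang *et al.* [6], likewise give sufficient conditions for particular architectures and losses. Theorem 2 ranges over all encodings and gives a necessary and sufficient condition. We know of no earlier characterization of this kind.

The relation between certificates and membership queries is due to Moshkov [3] and Hegedüs [4]. For disjunctions of predicates, Bshouty and Makhoul [5] bound the extended teaching dimension by the degree of the Hasse diagram of the class, choosing one witness for each neighbor. Our lower bound uses the same idea for arbitrary hypotheses and neighborhoods. The principal new step is the converse, Theorem 1.

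That construction borrows several devices. The majority votes come from the halving algorithm (see [7]). Storing a state as a checkpoint followed by edge labels is the idea of trajectory codes [8]. Encoding a symbol as a sum of cell names goes back to write-once memories [9]. Lemma 2 adds the requirements that every memory content be valid and that every transition change exactly one bit. The tolerance of object-dependent noise expressed by (1) is known [10].

Valiant's evolvability [11] also concerns local search guided by classification performance. It permits neutral moves and measures rewards to inverse-polynomial precision, and Feldman [12] showed it equivalent to learning by correlational statistical queries. Soundness is a different property. Parities have small sound teams, although they are not evolvable. For tensor networks, the coexistence of benign landscapes with hardness is studied by Furman *et al.* [13].

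Feldman [14] proved that conjunctions are not evolvable for all distributions under classification loss, by a superpolynomial lower bound at subconstant error. The next section gives an exponential bound at constant error for the different requirement that all modes be good.

## V. THE COST OF REMOVING THE NULL MODES

Let $X=\{0,1\}^N$. A *conjunction* is a nonempty subcube, and a *$k$-term DNF concept* is a union of at most $k$ conjunctions.

For conjunctions, a certificate for $\emptyset$ must contain every point. By Theorem 2, a sound team has size at least $2^N-1$, whereas the null-sound team of [1] has size $2N$. One might hope for a small team whose modes are all approximately correct. The next theorem rules this out.

*Theorem 3:* There is an absolute constant $\kappa>0$ such that the following hold for $0<\delta\le1/4$, with environments restricted to be noiseless.

1. If every mode of a team for conjunctions has error at most $1/2-\delta$ in every environment, then the team has size at least $2^{\kappa\delta N-2}-2$.
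2. The same bound holds for a team for two-term DNF concepts, even if the requirement is imposed only on modes with nonnull hypotheses.
3. There is a team for conjunctions of size at most $2N+1+3^{8\delta N}/\delta$ that meets the requirement in part 1.

*Proof:* See the Appendix.

The team in part 3 gets its guarantee by comparing the entries of a fixed list. Thus, up to the constant in the exponent and polynomial factors, no encoding does better than such a list.

## VI. EXAMPLES

*Example 1 (small teams):* Parities are identified by $N$ membership queries. Polynomially many queries also suffice for monotone read-once formulas [16] and for decision trees of depth $O(\log N)$ [17]. By Corollary 1, each of these classes has a sound team of polynomial size.

*Example 2 (two terms):* Suppose $\mathcal C$ contains every two-point set. If $|Z|<|X|$, some singleton $\{x\}$ lies outside $Z$. Its certificate must contain every $y\ne x$, in order to exclude $\{x,y\}$. Hence, for every $Z$,
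$$t_Z+|Z|\ge|X|-2.\tag{2}$$
So a team for two-term DNF concepts either has exponential size or has exponentially many distinct hypotheses that are spurious modes in some environment.

*Example 3 (linear attributes):* Let each of $N$ ordered attributes have $2^b$ values. Given a positive example, binary search identifies a product of intervals in $O(Nb)$ queries. This class therefore has a null-sound team of size polynomial in $N$ and $b$. If two intervals are allowed, (2) requires size at least $2^b-3$ even for one attribute. In that case one automaton per value, as in [1], is essentially optimal.

Although (2) excludes a literal extension of Theorem 3 of [1] to DNF concepts, a weaker form extends. A *prime implicant* of $f$ is a maximal subcube contained in $f$. When $f$ is a conjunction, the unions of its prime implicants are exactly $f$ and $\emptyset$.

*Theorem 4:* Let $N\ge2$ and $1\le k\le N$. Consider teams for $k$-term DNF concepts in which, in every environment, the hypothesis of every mode is a union of prime implicants of the target. The least size of such a team lies between $2^k$ and $4^kN^{O(1)}$. It is therefore polynomial in $N$ exactly when $k=O(\log N)$.

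*Proof:* For the lower bound, take a profile with hypothesis $X$. Let $Q$ be one of the $2^k$ subcubes obtained by fixing the first $k$ coordinates. The target $X\setminus Q$ has $k$ terms, and the profile cannot be a mode for it. By Lemma 1, the complement of the hypothesis of some neighbor is a nonempty subset of $Q$. Different subcubes require different neighbors.

For the upper bound, we use universal sets, as in the query algorithm of Blum and Rudich [18]. A random choice and a union bound give a set $U\subseteq X$ of size $O(k2^k\log N)$ that exhibits every pattern on every $k$ coordinates. For a subcube $T$, obtain $U_T\subseteq T$ by overwriting the coordinates fixed by $T$ in each member of $U$. For every $k$-term concept $f$,
$$T\subseteq f\iff U_T\subseteq f.\tag{3}$$
Indeed, if $y\in T\setminus f$, choose for each term a coordinate at which $y$ violates it. Some member of $U_T$ agrees with $y$ on these coordinates, and so lies outside $f$.

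Given $g\subseteq X$, build a set $S(g)$ in at most $2^k$ rounds, as follows.

1. Stop if the subcubes recorded so far cover $g$. Otherwise choose an uncovered $x\in g$, add it to $S(g)$, and put $T=\{x\}$.
2. For each coordinate in turn, let $T'$ be $T$ with that coordinate freed. Add $U_{T'}$ to $S(g)$, and replace $T$ by $T'$ if $U_{T'}\subseteq g$.
3. Record $T$. If $T\not\subseteq g$, add a point of $T\setminus g$ to $S(g)$.

Then $|S(g)|\le2^k(N|U|+2)$. Apply Theorem 1 with rivals $g\oplus y$ for $y\in S(g)$. Since $\lambda=O(kN)$, the team has size $4^kN^{O(1)}$.

The hypothesis $h$ of a mode agrees with the target $f$ on $S(h)$. By (3), each subcube recorded for $h$ is a prime implicant of $f$. It is contained in $h$ by step 3, and it is new by step 1. A $k$-term DNF concept has at most $2^k-1$ prime implicants [19]. The procedure therefore stops in step 1, and $h$ is the union of the recorded subcubes. ∎

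## VII. CONCLUSION

A conjunction can be recovered from one positive example and a few membership queries. We have shown that, when the encoding is unrestricted, this property characterizes the classes with small null-sound teams. The null exception cannot be removed cheaply for conjunctions, and it is insufficient for two-term DNF concepts.

Two questions remain. Our encoding uses majority votes and searches for first disagreements, so it would be useful to know which classes have sound teams with polynomial-time encodings. It is also open which classes have small teams that avoid spurious mixed equilibria as well as spurious modes.

## APPENDIX

We prove Theorem 3, using the following result of Göös and Watson [15].

*There is an absolute constant $\kappa\in(0,1]$ with the following property. Suppose a private-coin protocol, whose two inputs are subsets of $\{1,\dots,n\}$, accepts disjoint pairs with probability at least $\alpha$ and intersecting pairs with probability at most $\beta<\alpha$. Then it communicates at least $\kappa n(1-\beta/\alpha)$ bits.*

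No lower bound on $\alpha$ is required.

*Parts 1 and 2:* Let the team have size $m$. In part 1, put $R=\emptyset$. In part 2, put $R=\{x_0\}$ for any point $x_0$. Choose a profile $a$ whose hypothesis $h$ has least cardinality among those containing $R$. Singletons are concepts, so $|h|\le1$. In part 2, $h=R$ is nonnull.

For each neighbor with hypothesis $h'\ne h$, choose a point of $R\setminus h'$ if there is one. Otherwise choose a point of $h'\setminus h$, which exists by minimality. Let $Y$ be the set of chosen points.

Put $\ell=\lceil\log_2(m+2)\rceil$. If $\ell\ge N$, the claimed bound holds. Otherwise, since $|Y\cup h|\le m+1$, we can fix the first $\ell$ coordinates to obtain a subcube $Q$ disjoint from $Y\cup h$. Let $\Delta_1,\dots,\Delta_m$ be the intersections of the neighbors' hypotheses with $Q$, and put
$$K=\frac{1+2\delta}{1-2\delta}.$$

Fix a subcube $T\subseteq Q$ and take the target $f=R\cup T$. At the point chosen for any neighbor, $h$ agrees with $f$ and that neighbor does not. By Lemma 1, $a$ is a mode for some distribution $P_0$ of full support.

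We claim that every nonnegative measure $w$ on $Q$ satisfies
$$\big[\,w(\Delta_i\cap T)\le w(\Delta_i\setminus T)\ \text{ for all } i\,\big]\ \Longrightarrow\ K\,w(T)\le w(Q\setminus T).\tag{4}$$
Suppose not, and normalize $w$ to be a distribution. The error of $h$ under $w$ is $w(T)$, which exceeds $1/2-\delta$. The error of the $i$th neighbor is
$$w(T\setminus\Delta_i)+w(\Delta_i\setminus T)\ge w(T).$$
For small $\eta>0$, the distribution $(1-\eta)w+\eta P_0$ has full support and makes $a$ a mode with error above $1/2-\delta$. This contradiction proves (4).

Apply Farkas' lemma to (4). It gives numbers $\gamma_i(T)\ge0$ such that
$$\sum_i\gamma_i(T)\,\mathbf 1[x\in\Delta_i]\quad
\begin{cases}\ge K,&x\in T,\\ \le1,&x\in Q\setminus T.\end{cases}\tag{5}$$
Let $\Gamma=\max_T\sum_i\gamma_i(T)$, which is finite and positive.

Identify $Q$ with $\{0,1\}^n$, where $n=N-\ell$. The sets $\Delta_i$ do not depend on $T$, so they can be used in a protocol for disjointness. Given a set $A$, the first player forms
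$$T=\{x\in Q:x_j=0\text{ for all }j\in A\}.$$
She sends $i$ with probability $\gamma_i(T)/\Gamma$, and sends a rejection symbol with the remaining probability. The second player, whose set has indicator vector $x$, accepts exactly when he receives an $i$ with $x\in\Delta_i$.

The sets are disjoint exactly when $x\in T$. By (5), we may take $\alpha=K/\Gamma$ and $\beta=1/\Gamma$. Including the answer, the protocol uses at most $\ell+1$ bits. Therefore
$$\ell+1\ge\kappa(N-\ell)(1-1/K)\ge2\kappa\delta(N-\ell).$$
Since $2\kappa\delta\le1/2$, this gives $\ell\ge\kappa\delta N-1$. Hence $m+2\ge2^{\ell-1}\ge2^{\kappa\delta N-2}$.

*Part 3:* Let $B=\lfloor1/(4\delta)\rfloor$, so that $B\ge1/(8\delta)$. Divide the attributes into $B$ blocks, possibly empty, of size at most $8\delta N+1$. List $\emptyset$ and all conjunctions that involve only one block. The list has at most $1+3^{8\delta N}/\delta$ entries.

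Take the $2N$ automata of [1] and add one more automaton. Its action either selects an entry of the list or selects the hypothesis of the other automata. This team expresses every conjunction and has the stated size. Every mode is at least as good as every entry of the list.

Write the target as $f_1\cap\cdots\cap f_B$, where $f_j$ involves only block $j$, and let $p$ be the probability of a positive example. The null concept has error $p$. Each $f_j$ accepts all positive examples, and some $f_j$ rejects at least a fraction $1/B$ of the negative mass. Thus some entry has error at most
$$\min\{p,\ (1-p)(1-1/B)\}\le\frac{B-1}{2B-1}=\frac12-\frac1{4B-2}\le\frac12-\delta .\qquad∎$$

## REFERENCES

[1] P. S. Sastry, K. Rajaraman, and S. R. Ranjan, "Learning optimal conjunctive concepts through a team of stochastic automata," *IEEE Trans. Syst., Man, Cybern.*, vol. 23, no. 4, pp. 1175–1184, 1993.

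[2] K. Rajaraman and P. S. Sastry, "A parallel stochastic algorithm for learning logic expressions under noise," *J. Indian Inst. Sci.*, vol. 77, pp. 15–45, 1997.

[3] M. Yu. Moshkov, "On conditional tests," *Sov. Phys. Dokl.*, vol. 27, pp. 528–530, 1982.

[4] T. Hegedüs, "Generalized teaching dimensions and the query complexity of learning," in *Proc. COLT*, 1995, pp. 108–117.

[5] N. H. Bshouty and W. Makhoul, "On polynomial time constructions of minimum height decision tree," arXiv:1802.00233, 2018.

[6] S. Liang, R. Sun, Y. Li, and R. Srikant, "Understanding the loss surface of neural networks for binary classification," arXiv:1803.00909, 2018.

[7] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, vol. 2, pp. 285–318, 1988.

[8] A. Jiang, M. Langberg, M. Schwartz, and J. Bruck, "Trajectory codes for flash memory," arXiv:1012.5430, 2010.

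[9] R. L. Rivest and A. Shamir, "How to reuse a 'write-once' memory," *Inform. Control*, vol. 55, pp. 1–19, 1982.

[10] N. Manwani and P. S. Sastry, "Noise tolerance under risk minimization," *IEEE Trans. Cybern.*, vol. 43, pp. 1146–1151, 2013.

[11] L. G. Valiant, "Evolvability," *J. ACM*, vol. 56, no. 1, 2009.

[12] V. Feldman, "Evolvability from learning algorithms," in *Proc. STOC*, 2008.

[13] Z. Furman, S. Wäldchen, Y. Bei, and L. Hodgkinson, "Benign loss landscapes can coexist with worst-case hardness," arXiv:2609.13057, 2026.

[14] V. Feldman, "Distribution-independent evolvability of linear threshold functions," in *Proc. COLT*, 2011.

[15] M. Göös and T. Watson, "Communication complexity of set-disjointness for all probabilities," *Theory of Computing*, vol. 12, no. 9, pp. 1–23, 2016.

[16] D. Angluin, L. Hellerstein, and M. Karpinski, "Learning read-once formulas with queries," *J. ACM*, vol. 40, pp. 185–210, 1993.

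[17] E. Kushilevitz and Y. Mansour, "Learning decision trees using the Fourier spectrum," *SIAM J. Comput.*, vol. 22, pp. 1331–1348, 1993.

[18] A. Blum and S. Rudich, "Fast learning of $k$-term DNF formulas with queries," *J. Comput. Syst. Sci.*, vol. 51, pp. 367–373, 1995.

[19] C. McMullen and J. Shearer, "Prime implicants, minimum covers, and the complexity of logic simplification," *IEEE Trans. Comput.*, vol. C-35, pp. 761–762, 1986.
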